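# On the Limits of Forward Sufficient Dimension Reduction for Well-Separated Categorical Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how separation between classes affects estimation of the central subspace. The response follows a multinomial or adjacent-categories logit model with scores $g(\beta^\top X)/\sigma$. Here $g$ is an unknown $s$-smooth function of $d\ge2$ indices with regular class boundaries, $X$ has an unknown density bounded above and below on a ball, and $\sigma=n^{-\ell}$. For $s\ge(d+1)/2$ we find the minimax exponent at every $\ell$, from overlapping classes to error-free labels. The exponent is not monotone. It rises from $1/2$ to $2s/(2s+d-1)$ and then falls strictly to a plateau, which for some $s$ and $d$ lies below $1/2$. Under the linearity condition of inverse regression we find the exponent for all $s>1$. It is monotone, and it exceeds the first exponent exactly when $\ell$ is past the peak. The rates are sharp up to factors $n^{o(1)}$. The estimators are theoretical constructions that use $\sigma$ and the model constants.

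## 1. Introduction

Forward regression methods for sufficient dimension reduction (SDR), such as OPG and MAVE (Xia et al., 2002), ask little of the distribution of the predictor. Quach and Li (2023) carried them over to categorical and ordinal responses by smoothing the canonical parameter in place of the mean. The distinction matters most when the classes are well separated. The class probabilities are then nearly step functions, while the canonical parameter is large but smooth. The simulations of Quach and Li are of this kind. Their theory, however, keeps the canonical parameter in a compact set, and its rate is no better than $n^{-1/(p+4)}$. We ask what accuracy is possible as the classes separate, and what it then costs to give up the distributional assumptions of inverse regression.

Let $Y\in\{1,\dots,m\}$ be a response and $X\in\mathbb R^p$ a predictor. The central subspace $\mathscr S_{Y|X}$ is the smallest space $\mathrm{span}(\beta)$, $\beta\in\mathbb R^{p\times d}$, for which $Y$ is independent of $X$ given $\beta^\top X$. Inverse regression (Li, 1991) estimates it under the *linearity condition* that $E(X\mid\beta^\top X)$ is affine in $\beta^\top X$. Forward regression does without this condition.

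We take the canonical parameter to be an $s$-smooth function of $\beta^\top X$ divided by $\sigma=n^{-\ell}$. Thus $\ell=0$ gives overlapping classes and $\ell=\infty$ gives error-free labels. Put

$$
\ell_1=\frac{2s-d+1}{2s+d-1},\qquad \ell_2=\frac{s}{s+d-1},\qquad \alpha_\infty=\frac{s(d+1)+d-1}{(d+1)(s+d-1)}. \tag{1}
$$

Suppose that $d\ge2$, $s\ge(d+1)/2$, the class boundaries are regular, and the density of $X$ is bounded above and below on a ball. We prove that the minimax error is $n^{-\alpha+o(1)}$, with $\alpha$ as follows.

| Separation | Without linearity | With linearity |
|---|---|---|
| $0\le\ell\le\ell_1$ | $(1+\ell)/2$ | $(1+\ell)/2$ |
| $\ell_1\le\ell\le\ell_2$ | $\{s+1-(s-1)\ell\}/(d+1)$ | $(1+\ell)/2$ |
| $\ell_2\le\ell\le\infty$ | $\alpha_\infty$ | $(1+\ell_2)/2$ |

In the middle range, cleaner labels make the problem harder by a power of $n$, unless the linearity condition holds. The reason is that only about $n\sigma$ observations, those near a class boundary, are informative. Each becomes more informative as $\sigma$ decreases, but they also become sparser, so the boundary has more room to move between them. An irregular design can make these movements imitate a rotation of the subspace.

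For a fixed model with a sufficiently smooth link and design, root-$n$ estimation does not require linearity (Xia, 2007; Ma and Zhu, 2012, 2013; see also Dalalyan et al., 2008). Growing separation has been studied for linear binary regression with Gaussian predictors (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024). There the direction has error about $(\sigma/n)^{1/2}+1/n$, so separation only helps. The exponent $\ell_2$ is the classical one for estimating a boundary (Korostelev and Tsybakov, 1993), and $(1+\ell_2)/2$ has the form known for its linear functionals (Reiß and Selk, 2017).

Our closest technical precursors concern variance estimation under rough designs. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct close pairs of observations by polynomial interpolation on a coarser scale. We combine this idea with conditioning on discordant pairs (Chamberlain, 1980; Honoré and Powell, 2005), a random relabelling, and a third scale. Our lower bound follows the moment-matching strategy of Aronow and Lopatto, including their truncated interpolation polynomials; see also Robins et al. (2009). To our knowledge, the exponents in the table have not been established before for $\ell>0$.

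Section 2 describes the model, Section 3 the estimators, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Categorical and Ordinal Responses with Separated Classes

### 2.1 The model

Fix integers $p>d\ge2$ and $m\ge2$, and reals $s>1$ and $L>1$. Write $k=d-1$. We observe $n$ independent copies of $(X,Y)$ with

$$
\pi_j(x)=P(Y=j\mid X=x)=\frac{\exp\{g_j(\beta^\top x)/\sigma\}}{\sum_{j'}\exp\{g_{j'}(\beta^\top x)/\sigma\}},\qquad \beta^\top\beta=I_d, \tag{2}
$$

where $\sigma=\sigma_n\in[0,1]$. For $\sigma=0$, $Y$ is the first label with the largest score $g_j$. Write $g_{jj'}=g_j-g_{j'}$. The canonical parameters are $g_{jm}/\sigma$ under the multivariate logit link. For an ordinal response under the adjacent-categories link they are $g_{j+1,j}/\sigma$. So (2) covers both canonical links of Quach and Li.

### 2.2 Assumptions

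Let $\mathbb B_p$ be the closed unit ball. The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s+1-\lceil s\rceil$, of the highest ones. Let $\mathrm{sv}$ denote the smallest singular value.

**Assumption 1.** $X$ is supported on $\mathbb B_p$, where its density lies between $1/L$ and $L$.

**Assumption 2.** $\|g_j\|_{C^s(\mathbb R^d)}\le L$ for all $j$.

**Assumption 3.** On $\mathbb B_d$, for distinct labels $j,j',j''$,

$$
|g_{jj'}|+|\nabla g_{jj'}|\ge1/L,\qquad |g_{jj'}|+|g_{jj''}|+\mathrm{sv}(\nabla g_{jj'},\nabla g_{jj''})\ge1/L .
$$

**Assumption 4.** There are points $u_1,\dots,u_d$, called *anchors*, with $|u_a|\le1-1/L$. At each $u_a$, two labels $j,j'$ (depending on $a$) have equal scores that exceed all others by $1/L$. The matrix of the $d$ unit normals $\nabla g_{jj'}(u_a)/|\nabla g_{jj'}(u_a)|$ has $\mathrm{sv}\ge1/L$.

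**Assumption 5** (used only where stated). The linearity condition holds.

Assumption 1 asks for no smoothness. Assumption 3 says that the class boundaries are hypersurfaces that meet transversally. Assumption 4 says that they reveal all $d$ directions. If $Y$ is independent of $X$ given $b^\top X$, then $\pi$ is almost everywhere constant in directions orthogonal to $b$, so $\mathrm{span}(b)$ contains the boundary normals at the points $\beta u_a$. Hence $\mathscr S_{Y|X}=\mathrm{span}(\beta)$, also when $\sigma=0$.

The loss is $\Delta(b,\beta)=\|P_b-P_\beta\|$, the operator norm of the difference of the orthogonal projections. Let $F$ be the logistic distribution function, and put

$$
\tau=\max(\sigma,n^{-\ell_2}),\quad \bar\tau=\max\{\sigma,(\log n/n)^{\ell_2}\},\quad r_0=(\tau/n)^{1/2},\quad r_1=(n^{s+1}\tau^{s-1})^{-1/(d+1)}. \tag{3}
$$

## 3. Three Estimators

The second and third estimators split the data. We give them two independent samples of size $n$, which affects only constants.

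### 3.1 Compatible fits

A *fit* is a pair $(\tilde\beta,\tilde g)$ that satisfies Assumptions 2–4, together with a choice of anchors. Let $\tilde\pi$ be its class probabilities. Let $\mathcal S$ consist of the subsets of $\mathbb R^p$ defined by at most $2p$ polynomial inequalities of degree at most $\lceil s\rceil$, and let $N(S)$ count the $X_i$ in $S$.

**Algorithm 1.** For a large constant $C_0$, return any fit $(\hat\beta,\hat g)$ that is *compatible*, in the sense that

$$
\Big|\sum_{X_i\in S}\{1(Y_i=j)-\hat\pi_j(X_i)\}\Big|\le C_0\{N(S)\log n\}^{1/2}\quad\text{for all }S\in\mathcal S\text{ and all }j, \tag{4}
$$

$$
\hat g_{Y_i}(\hat\beta^\top X_i)\ge\max_j\hat g_j(\hat\beta^\top X_i)-3\sigma\log n\quad\text{for all }i. \tag{5}
$$

When $\sigma=0$, every fit that reproduces the observed labels is compatible. Our bounds hold for all compatible fits at once, so any measurable selection will do. The next two algorithms start from this fit. They use the constant $\rho$ and the sequence $\rho_n\to0$ of Lemma S1.

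### 3.2 Refinement under the linearity condition

Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance matrix of the first sample, and let $\hat\beta_\perp$ complete $\hat\beta$ to an orthonormal basis. For $b=\hat\beta+\hat\beta_\perp A$, put

$$
R_b=\{I-\hat\Sigma b(b^\top\hat\Sigma b)^{-1}b^\top\}(X-\hat\mu),\qquad U_b=\hat\beta^\top(X-R_b).
$$

For an anchor $u_a$ of the fit, with labels $j,j'$, take a smooth cutoff $\chi_a$ that equals one within $\rho/4$ of $u_a$ and vanishes beyond $\rho/2$. Let $V_a$ be $\chi_a$ times a mollification of $\nabla\hat g_{jj'}$ whose uniform error is a small constant $\epsilon_1$.

**Algorithm 2.** Let $T(b)$ be the second-sample average of

$$
\sum_{a=1}^d\big[1(Y=j)-1(Y\in\{j,j'\})F\{\hat g_{jj'}(U_b)/\bar\tau\}\big]R_bV_a(U_b)^\top .
$$

Minimize $\|T(b)\|$ over a grid of mesh $n^{-2}$ in $\|A\|\le3\rho_n$.

This is an estimating function of the kind in Ma and Zhu (2012), localized at the class boundaries.

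### 3.3 Refinement without the linearity condition

**Algorithm 3.** The cells and scales are specified in Section S4.

1. Take an $n^{-2}$-net of the subspaces $b$ within $\min(\rho_n,C\sigma\log n)$ of $\hat\beta$.
2. For each $b$ and each anchor, form binary outcomes near the fitted boundary. If $\ell\le\ell_1$, use single labels. If $\ell>\ell_1$, use close pairs with different labels, and record which member has label $j$. If $\ell_1<\ell<\ell_2$, first relabel one member at random to correct for the distance between the two.
3. In each block, interpolate a polynomial through several outcomes. Use it to predict an outcome that is displaced in a direction orthogonal to $b$. Average the prediction errors over blocks.
4. Return the $b$ that minimizes the largest absolute average over anchors and directions.

## 4. Convergence Rates and Minimax Exponents

Throughout, $\log(1/\sigma_n)/\log n\to\ell\in[0,\infty]$. The first three theorems hold for large $n$ with probability at least $1-C/n$, uniformly over the stated model.

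**Theorem 4.1.** *Under Assumptions 1–4, a compatible fit exists, and every compatible fit satisfies*

$$
\Delta(\hat\beta,\beta)\le C\{(\log n/n)^{\alpha_\infty}+\sigma\log n\}.
$$

**Theorem 4.2.** *Under Assumptions 1–5, Algorithm 2 has error at most $C(\bar\tau\log n/n)^{1/2}$.*

**Theorem 4.3.** *Suppose Assumptions 1–4 hold, $s\ge(d+1)/2$ and $\ell<\alpha_\infty$. For every $\epsilon'>0$, Algorithm 3 can be tuned to have error at most $n^{\epsilon'}\max(r_0,r_1)$.*

Let $\mathcal R_n=\inf_{\hat b}\sup E\,\Delta(\hat b,\beta)$ be the minimax risk under Assumptions 1–4, and let $\mathcal R_n^{\rm lin}$ be the minimax risk under Assumptions 1–5. In the remaining statements, $L$ exceeds a constant depending on $p,d,m,s$.

**Theorem 4.4.** *For every $s>1$, $\mathcal R_n\ge\mathcal R_n^{\rm lin}\ge n^{-o(1)}r_0$, even if $X$ is known to be uniform. If $\ell>0$, then also $\mathcal R_n\ge n^{-o(1)}r_1$.*

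Substituting (3) in these four theorems gives our main result.

**Theorem 4.5.** *Let $\bar\ell=\min(\ell,\ell_2)$.*

*(a) If $s\ge(d+1)/2$, then for every $\ell\in[0,\infty]$,*

$$
\mathcal R_n=n^{-\alpha(\ell)+o(1)},\qquad \alpha(\ell)=\min\Big\{\frac{1+\bar\ell}{2},\ \frac{s+1-(s-1)\bar\ell}{d+1}\Big\}.
$$

*The same formula holds for every $s>1$ when $\ell\ge\alpha_\infty$.*

*(b) For every $s>1$ and every $\ell\in[0,\infty]$, $\mathcal R_n^{\rm lin}=n^{-(1+\bar\ell)/2+o(1)}$.*

The two terms in (a) cross at $\ell_1<\ell_2$, and $\alpha(\ell_2)=\alpha_\infty$. This has three consequences.

**Corollary 4.6.** *Let $s\ge(d+1)/2$.*

*(a) The exponent $\alpha$ has its unique maximum $2s/(2s+d-1)$ at $\ell_1$. Error-free labels are worse, by a power of $n$, than labels with noise level $n^{-\ell_1}$.*

*(b) The linearity condition improves the exponent if and only if $\ell>\ell_1$.*

*(c) If also $s<(d-1)^2/(d+1)$, which is possible when $d\ge6$, then $\alpha(\infty)<1/2=\alpha(0)$. Perfectly separated classes are then harder than classes with a fixed overlap.*

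For $s=d=2$, the exponent climbs from $1/2$ to $4/5$ and then drops to $7/9$, whereas under linearity it continues to $5/6$. For $d=7$ and $s=4$, error-free labels have exponent $19/40$.

## 5. Conclusion

In the model studied here, with $s\ge(d+1)/2$, dropping the linearity condition costs nothing in the exponent up to the separation $\ell_1$. Beyond that point it costs a power of $n$, and further separation hurts until the plateau at $\ell_2$ is reached.

Several questions remain. Without linearity, we have not determined the exponent when both $s<(d+1)/2$ and $\ell<\alpha_\infty$. We have not addressed computation, or adaptation to $d$, $s$ and $\sigma$. Finally, conditioning on discordant pairs removes the local position of the boundary because the link is canonical. We do not know whether the cumulative probit and complementary log-log links have the same exponents.

## Supplementary Materials

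Constants $c,C>0$ depend only on $p,d,m,s,L$, and in Sections S4 and S5 also on $\ell$ and $\epsilon$. We take $n$ large.

### S1. Localization

The class $\mathcal S$ has finite VC dimension. By Sauer's lemma and Hoeffding's inequality, conditionally on the $X_i$, the true parameter satisfies (4). By a union bound it satisfies (5). By the VC relative deviation inequality, $N(S)\ge nP(X\in S)/2$ whenever $nP(X\in S)\ge C\log n$. These statements hold together on an event $\mathcal E$ of probability at least $1-C/n$.

In this section $(\beta,g)$ and $(\tilde\beta,\tilde g)$ are any two compatible fits. Either may be the true one. For an anchor $u_a$ of the second fit, with labels $j,j'$, put

$$
x_a=\tilde\beta u_a,\quad Z_a=\{x\in\mathbb B_p:|\tilde\beta^\top x-u_a|\le\rho\},\quad G(x)=g_{jj'}(\beta^\top x),\quad \tilde G(x)=\tilde g_{jj'}(\tilde\beta^\top x).
$$

Let $\nu_a$ be the unit gradient of $\tilde G$ at $x_a$.

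**Lemma S1.** *There are $\rho>0$ and a sequence $\rho_n\to0$ with $\rho_n\le C\bar\tau$ such that the following hold on $\mathcal E$.*

*(a) On $Z_a$, in both fits, the scores of $j$ and $j'$ exceed all others by $c$. The gradients of $G$ and $\tilde G$ have length at least $c$, and their directions are within $1/(10pL)$ of $\nu_a$.*

*(b) For any $b$ of rank $d$, let $z$ be orthonormal coordinates on $\mathrm{span}(b)^\perp$. Then $|\nabla_zG|\le C\Delta(b,\beta)$. For some pair $(a,q)$, $|\partial G/\partial z_q|\ge c\Delta(b,\beta)$ throughout $Z_a$.*

*(c) $\Delta(\tilde\beta,\beta)\le\rho_n$, and $\pm G\ge c|\tilde G|-\rho_n$ on $Z_a\cap\{\pm\tilde G\ge0\}$. Also $\int_{\mathbb B_p}|\pi-\tilde\pi|=o(1)$, uniformly.*

*Proof.* **Step 1: compactness.** Take any sequence of samples in $\mathcal E$, with $n\to\infty$, and any pairs of compatible fits. Along a subsequence, $\sigma$, the bases and the anchors converge, and the scores converge locally in $C^1$. By Assumption 3, the ties of the limits form closed null sets. Off these sets the class probabilities converge locally uniformly. The two limits agree there, since otherwise (4) would fail for one of the fits on a small ball.

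If the limit of $\sigma$ is positive, all limiting score differences therefore agree. If it is zero, the maximizing labels agree almost everywhere. Near $x_a$ these are $j$ and $j'$ on the two sides of $\{\tilde G=0\}$. So $G=0$ on that surface, and both labels are maximal on it. No third label can tie with them at $x_a$, because by Assumption 3 it would beat both on an open set accumulating at $x_a$.

In either case $\nabla G(x_a)$ is a positive multiple of $\nu_a$. The $d$ independent vectors $\nu_a$ thus lie in both limiting subspaces, which must coincide. As the sequence was arbitrary, we obtain (a) for some $\rho$, the last claim in (c), $\Delta(\tilde\beta,\beta)=o(1)$, and $G=o(1)$ on $Z_a\cap\{\tilde G=0\}$.

**Step 2: part (b).** Let $b_\perp$ be the basis that defines $z$. Then $\nabla_zG=b_\perp^\top P_\beta\nabla G$ and $\|b_\perp^\top P_\beta\|=\Delta(b,\beta)$. By Step 1, $\mathrm{sv}(P_\beta\nu_1,\dots,P_\beta\nu_d)\ge1/(2L)$. Hence some coordinate of some $b_\perp^\top P_\beta\nu_a$ has size at least $\Delta(b,\beta)/(2pL)$. Now apply (a).

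**Step 3: the rate.** We may assume that $\bar\tau$ is below a small constant. Put $\Delta=\Delta(\tilde\beta,\beta)$ and $\tau'=\bar\tau+\Delta^s$. Take orthonormal coordinates $(v,t,z)$ centered at $x_a$, with $t$ along $\nu_a$ and $(v,t)$ spanning $\mathrm{span}(\tilde\beta)$. In a fixed box, the zero sets of $\tilde G$ and $G$ are graphs $t=\phi(v)$ and $t=\phi^\circ(v,z)$ with bounded $C^s$ norms. Since $G$ is constant along $\mathrm{span}(\beta)^\perp$,

$$
\phi^\circ(v,z)=\phi^\circ(v+A_1z,0)+A_2z,\qquad \|A_1\|+\|A_2\|\le C\Delta .
$$

Restrict $v$ to any cube of side $\tau'^{1/s}\ge\Delta$, and let $z$ range over its fixed cube. Both graphs are then within $C\tau'$ of polynomials of degree less than $s$.

Suppose $|\phi^\circ-\phi|\ge K\tau'$ somewhere in this region, for a large constant $K$. By Markov's inequality for polynomials, the difference has one sign and size at least $K\tau'/3$ on a sub-box of fixed relative volume. Say it is positive. Let $S\in\mathcal S$ be the set over this sub-box where $t$ exceeds the polynomial approximating $\phi$ by between $K\tau'/9$ and $2K\tau'/9$. Then

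$$
P(X\in S)\ge cK\tau'^{1+k/s}\ge cK\log n/n .
$$

On $S$ we have $\tilde G>0$ and $G\le-cK\tau'$, so $\tilde\pi_j\ge1/m$ and $\pi_j\le\exp(-cK)$. For large $K$, (4) cannot hold for both fits.

Thus $|\phi^\circ-\phi|\le C\tau'$ in the box. Moving along $z_q$ and using (b) gives $\Delta\le C(\bar\tau+\Delta^s)$. Since $s>1$ and $\Delta=o(1)$, we get $\Delta\le C\bar\tau$ and $|\phi^\circ-\phi|\le C\bar\tau$. Both are also $o(1)$ by Step 1. Monotonicity in $t$ gives (c) in the box. Projecting $x$ onto $\mathrm{span}(\tilde\beta)$ changes $G$ by $O(\Delta)$, so (c) holds on $Z_a$ after shrinking $\rho$. ∎

**Charts.** Suppose $\Delta(b,\tilde\beta)=o(1)$. Take orthonormal coordinates $(v,t,z)$ at $x_a$, with $t$ along $P_b\nu_a$, $(v,t)$ spanning $\mathrm{span}(b)$, and the same $z$-axes for all anchors. Work in a box of fixed half-width $2\rho'$ inside $Z_a$. Let $t=\phi(v)$ solve $\tilde G=0$ at $z=0$, and put $w=t-\phi(v)$. This change of variables preserves volume. Let $G_0(v,w)$ be the value of $G$ at $(v,w,0)$. It has bounded $C^s$ norm, and

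$$
\partial_wG_0\asymp1,\qquad |G_0(v,0)|\le C\bar\tau,\qquad |\nabla_vG_0(v,w)|\le C\bar\tau^{1-1/s}\quad\text{for }|w|\le C\bar\tau. \tag{S.1}
$$

The last bound follows from the interpolation inequality $\|\nabla f\|_\infty\le C\|f\|_\infty^{1-1/s}\|f\|_{C^s}^{1/s}$.

### S2. Proof of Theorem 4.1

If $\sigma\log n\ge(\log n/n)^{\ell_2}$, Lemma S1(c) suffices. Otherwise put $\bar r=(\log n/n)^{\alpha_\infty}$ and $e=\bar r/\bar\tau^{1-1/s}$. Then $\bar r\le\bar\tau$ and $n^2e^k\bar r^2=\log^2n$.

Use the charts in which the second fit is the truth and $b$ is the true basis. These charts are not random, and $G$ now belongs to $(\hat\beta,\hat g)$. Divide the $v$-range into cubes of side $e$. Over each cube, and for each $q$ and each sign, form two windows:

- In the first, $w-C\sigma\log n\in(0,\bar r]$, and $z$ is within a small constant of $\pm\rho'\mathbf e_q$, where $\mathbf e_q$ is the $q$th unit vector.
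- In the second, $-w-C\sigma\log n\in(0,\bar r]$, and $z$ is within that constant of $0$.

In a Poisson subsample of mean size $n/2$, both windows are occupied with probability at least $c(ne^k\bar r)^2$, independently over the cubes. So, except with probability $C\exp(-c\log^2n)$, every anchor, $q$ and sign has a cube with points $x_1,x_2$ in its two windows.

Condition (5) for the truth forces their labels to be $j$ and $j'$. Condition (5) for the fit then gives $G(x_1)-G(x_2)\ge-6\sigma\log n$. On the other hand, for a suitable anchor, $q$ and sign, Lemma S1(b) and (S.1) give

$$
G(x_1)-G(x_2)\le-c\Delta(\hat\beta,\beta)+C(\bar r+\sigma\log n+e\bar\tau^{1-1/s}).
$$

The two inequalities prove the theorem. ∎

### S3. Proof of Theorem 4.2

Condition on the first sample, and apply Lemma S1 with the truth as the first fit and $(\hat\beta,\hat g)$ as the second. We may assume that $\hat\mu$ and $\hat\Sigma$ have errors $O\{(\log n/n)^{1/2}\}$. Choose the basis of the true subspace in the form $\beta=\hat\beta+\hat\beta_\perp A_0$. Put $\Gamma=\beta-b$ and $\Delta=\|\Gamma\|\asymp\Delta(b,\beta)$. Since $b^\top R_b=0$,

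$$
U_b=\hat\beta^\top X+(b-\hat\beta)^\top R_b=\hat\beta^\top X+O(\rho_n),\qquad U_\beta-U_b=\Gamma^\top R_b+o(\Delta).
$$

Fix an anchor, and write $\bar\pi=\pi_j+\pi_{j'}$ and $D_b=F(G/\sigma)-F\{\hat g_{jj'}(U_b)/\bar\tau\}$, where $F(G/0)=1(G>0)$. The anchor's term in $T(b)$ has mean $E\{\bar\pi D_bR_bV_a(U_b)^\top\}$. It is supported in $Z_a$, where $\bar\pi\ge1/m$.

By Lemma S1(c), both terms of $D_b$ are within $C\exp(-c|\tilde G|/\bar\tau)$ of $1(\tilde G>0)$. Hence the summands have second moment $O(\bar\tau)$. Bernstein's inequality gives $\|T-ET\|\le C(\bar\tau\log n/n)^{1/2}$ on the whole grid. Likewise $E|D_\beta|1_{Z_a}=O(\bar\tau)$. This expectation is also $o(1)$: along a subsequence where $\bar\tau$ stays away from zero, $\bar\tau=\sigma$ and the last claim of Lemma S1(c) applies.

Split $D_b=D_\beta+(D_b-D_\beta)$. In the first part, replacing $R_bV_a(U_b)^\top$ by $R_\beta V_a(U_\beta)^\top$ costs $o(\Delta)$. The factor $\bar\pi D_\beta V_a(U_\beta)$ is a function of $\beta^\top X$, and linearity gives $E(R_\beta\mid\beta^\top X)=O\{(\log n/n)^{1/2}\}$. So the first part is $o(\Delta)+O\{\bar\tau(\log n/n)^{1/2}\}$.

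By the mean value theorem, the second part is $O(\Delta)$, and its trace inner product with $\Gamma$ is

$$
E\big[\bar\pi\,\chi_a(U_b)\,\Psi\,\{(y^\top R_b)^2+O(\epsilon_1\Delta^2)\}\big],\qquad y=\Gamma\nabla\hat g_{jj'}(\hat\beta^\top X),\quad \Psi\asymp\bar\tau^{-1}F'(\tilde G/\bar\tau).
$$

Here $E\{\bar\pi\chi_a\Psi\}\asymp1$, and these constants do not depend on $\epsilon_1$. By Assumption 4 and Lemma S1(a), $|y|\ge c\Delta$ on $Z_a$ for at least one anchor. On each fibre $\{\hat\beta^\top x=u\}$, the vector $y$ is constant and parallel to the fibre. The function $y^\top R_b$ is affine there, with slope $\{1+o(1)\}|y|$ along $y$. By Assumption 1 its mean square on the fibre is at least $c\Delta^2$.

Summing over the anchors and taking $\epsilon_1$ small, we obtain

$$
c\Delta-C(\bar\tau\log n/n)^{1/2}\le\|T(b)\|\le C\Delta+C(\bar\tau\log n/n)^{1/2}.
$$

Now compare the minimizer with the grid point nearest to $\beta$. ∎

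### S4. Construction of Algorithm 3 and proof of Theorem 4.3

Fix a small $\epsilon>0$, and put $\kappa=n^{-\epsilon}$ and $n_1=\kappa^{2p}n$. Write $x\preceq y$ if $x\le n^{C\epsilon}y$ with $C$ depending only on $p,d,s$. A quantity is *polynomially small* if it is at most $n^{-c}$ with $c$ independent of small $\epsilon$. Side lengths are rounded to powers of two. With $h_*=(n\tau)^{-1/k}$, definition (3) gives

$$
r_1^{k+2}=r_0^2h_*^{sk},\qquad r_1=h_*^{s-1}(nr_1)^{-2/k}. \tag{S.2}
$$

Put $r=\max(r_0,r_1)$. Since $\ell<\alpha_\infty$, the ratio $r/\sigma$ is polynomially small.

Condition on the first sample. Use the charts with the truth as the first fit and $(\hat\beta,\hat g)$ as the second. By Lemma S1 and Theorem 4.1, the search region contains $\beta$. For a candidate $b$, put $\bar\Delta=\Delta(b,\beta)/\sigma$. Always $\bar\Delta\le C\log n$. If $\ell<\ell_2$, then $\bar\tau=\sigma$ and $\bar\Delta\le C$.

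From the second sample draw three independent Poisson subsamples of mean size $n/4$. In each chart keep the points with label $j$ or $j'$. Their intensity is at least $cn$. Given their locations, the indicators of label $j$ are independent with means $F(G/\sigma)$.

Fix $(a,q)$. Call a point *central* if $|z|\le\kappa$, and *displaced* if $|z-\rho'\mathbf e_q|\le\kappa$. Call a quantity a *signal* if it is $O(\bar\Delta)$ and, for the pair $(a,q)$ of Lemma S1(b), has size at least $c\min(1,\bar\Delta)$ and the sign of $\partial G/\partial z_q$. Then $(G-G_0)/\sigma$ is $O(\kappa\bar\Delta)$ at central points and is a signal at displaced points.

**The common step.** Let $D$ be the dimension of the space of polynomials of degree at most $\lceil s\rceil\lceil1/\epsilon\rceil$ on a unit cube. Choose small cubes $\mathcal C_0,\dots,\mathcal C_D$ around generic points, with disjoint projections on the first axis. For all $\xi_i\in\mathcal C_i$, the Lagrange polynomials $\mathcal L_i$ for the nodes $\xi_1,\dots,\xi_D$ exist and have bounded $C^1$ norms.

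We will construct $M$ blocks. Each has binary outcomes $B_0,\dots,B_D$ at positions $\xi_i\in\mathcal C_i$. Conditionally on the data used to select them, all outcomes are independent, and

$$
EB_i=Q(\xi_i)+1(i=0)\,\varsigma+O(\mathrm{err}+\kappa\bar\Delta),\qquad \mathrm{err}+M^{-1/2}\preceq r/\sigma. \tag{S.3}
$$

Here the polynomial $Q$ and the signal $\varsigma$ may depend on the block.

Let $T^*(b)$ be the maximum over $(a,q)$ of the absolute block average of $B_0-\sum_{i\ge1}\mathcal L_i(\xi_0)B_i$. The polynomial cancels, and $\kappa\bar\Delta=o\{\min(1,\bar\Delta)\}$. By Hoeffding's inequality and a union bound over the net,

$$
c\min(1,\bar\Delta)-n^{C\epsilon}r/\sigma\le T^*(b)\le C\bar\Delta+n^{C\epsilon}r/\sigma .
$$

The minimizer therefore has error $\preceq r$, which proves the theorem. It remains to establish (S.3). Each occupancy requirement below fails with probability at most $\exp(-cn^\epsilon)$, so all of them hold simultaneously with probability $1-O(1/n)$.

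**Case I: $\ell\le\ell_1$.** Put $h=\max\{n_1^{-1/d},(n_1\sigma)^{-1/k}\}$ and $W=\kappa\min(\sigma,h)$, so that $n_1h^kW\asymp\kappa$. Tile $\{|v|_\infty\le c,\ |w|\le c\sigma\}$ by boxes of side $h$ in $v$ and height $2W$ in $w$. These are the blocks, and $M\ge cn_1\sigma$. Let $\xi\in[0,1]^d$ be the rescaled position in a box. The expected number of central points in each $\mathcal C_i$ is at least $cnh^kW\kappa^{p-d}\ge n^\epsilon$, and the same holds for displaced points. Let $B_0$ be the indicator of a displaced point in $\mathcal C_0$. For $i\ge1$, let $B_i$ be that of a central point in $\mathcal C_i$.

Put $\lambda=h^s/\sigma$. If $h=n_1^{-1/d}$, then $\sigma\ge n^{-1/d}$, so $r_0\ge n^{-(d+1)/(2d)}\ge n^{-s/d}$. Otherwise $h^s\preceq h_*^s\preceq r_0$, because $\ell\le\ell_1$. In both cases $\lambda\preceq r/\sigma$.

As a function of $\xi$, $G_0/\sigma$ is bounded and is within $C\lambda$, in $C^1$, of its Taylor polynomial. By (S.1) its gradient is $O(\lambda^{1/s}+\kappa)=O(\kappa)$. Expanding $F$ to order $\lceil1/\epsilon\rceil$ gives a polynomial $Q$ with

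$$
\|\pi^\circ-Q\|_{C^1}\le C(\lambda+1/n),\qquad\text{where }\pi^\circ=F(G_0/\sigma). \tag{S.4}
$$

This proves (S.3).

**Pairs for $\ell>\ell_1$.** Now $r=r_1$, and $r_0/r_1$ is polynomially small. Put

$$
H=(r_1/\sigma)^{2/k},\qquad e=(n_1r_1)^{-2/k},\qquad W=\kappa\sigma .
$$

The blocks are $v$-cubes of side $H$, so $M^{-1/2}\asymp r/\sigma$. Since $s-1\ge k/2$, and by (S.2),

$$
H^{s-1}\le Cr/\sigma,\qquad eh_*^{s-1}\preceq r,\qquad (e/H)^k\preceq(r_0/r_1)^4. \tag{S.5}
$$

A *slot* consists of a $v$-cube of side $e$ and two $w$-intervals of length $cW$. It is *occupied* if, over that cube, the first subsample has a point $x_1$ in the first interval and the second subsample has a point $x_2$ in the second. We pick these points by location only. Slots have types $0,\dots,D$. Both points must be central, except that $x_1$ is displaced in type $0$. A slot is occupied with probability at least $\varpi=c\min(1,ne^kW\kappa^{p-d})^2$. Since $(H/e)^k(ne^k\sigma)^2\asymp\kappa^{-4p}$,

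$$
(H/e)^k\varpi\ge n^\epsilon. \tag{S.6}
$$

A pair is *discordant* if its two indicators differ. In each block we take the first discordant pair of type $i$, and let $B_i$ be the indicator of its first member. We condition on the locations and on which pairs are discordant. For independent indicators with logits $\theta_1,\theta_2$, the conditional mean of $B_i$ is $F(\theta_1-\theta_2)$. We will show that

$$
\theta_1-\theta_2=\Lambda+1(i=0)\,\varsigma+O(n^{C\epsilon}r/\sigma+\kappa\bar\Delta), \tag{S.7}
$$

where $\varsigma$ is a signal and

$$
\Lambda=\frac{G_0(v_2,w_1)-G_0(v_2,w_2)}{\sigma}=\frac{w_1-w_2}{\sigma}\int_0^1\partial_wG_0\{v_2,w_2+y(w_1-w_2)\}\,dy=O(\kappa).
$$

We will also show that $\Lambda$ is within $n^{C\epsilon}r/\sigma$ of a polynomial in $\xi$ of degree at most $\lceil s\rceil$. Expanding $F(\Lambda)$ at zero then gives (S.3), because $F(\Lambda+\varsigma)-F(\Lambda)$ is again a signal.

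**Case II: $\ell_1<\ell<\ell_2$.** The position of a pair is $\xi=\{(v_2-v_B)/H,\ (w_1-w_2)/W,\ w_2/W\}$, where $v_B$ is the corner of the block. Since $\ell_1\ge1/d$, the length $h$ of Case I is now $(n_1\sigma)^{-1/k}\ge\sigma$. The ratios $(e/h)^k$ and $(h/H)^k$ are both $\preceq(r_0/r_1)^2$. Also $\lambda=h^s/\sigma$ is polynomially small, because $\ell<\ell_2$. So (S.4) holds on each box formed by an $h$-cube and $w\in[0,2W]$.

Take the $h$-cubes that lie in the $v$-projection of $\mathcal C_i$. Over each of their $e$-cubes place one slot of type $i$, with intervals that force $\xi\in\mathcal C_i$. Keep only the first occupied slot in each $h$-cube.

Before testing for discordance, we relabel $x_1$. From the third subsample take $\lceil\log^2n\rceil$ disjoint sets of central interpolation nodes in its box, as in Case I. Interpolate the indicators of each set, and let $\hat Q$ be the average of these interpolants. Then $\|\hat Q\|_{C^1}\le C$, and by (S.4),

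$$
\|E\hat Q-\pi^\circ\|_{C^1}\le C(\lambda+\kappa\bar\Delta+1/n).
$$

Let $y$ and $y'$ be the rescaled positions of $(v_1,w_1)$ and $(v_2,w_1)$ in the box, so that $|y-y'|\le Ce/h$. With probability $\vartheta=(e/h)\log n\le\kappa$, replace the indicator of $x_1$ by a Bernoulli variable with parameter

$$
\hat Q(y)+\{\hat Q(y')-\hat Q(y)\}/\vartheta,
$$

clipped to $[0,1]$. The second term is $O(1/\log n)$, and $\pi^\circ\in[c,1-c]$. By Hoeffding's inequality, clipping has probability at most $1/n$. Given the locations, the new indicator therefore has mean

$$
\pi^\circ(y')+[F\{G(x_1)/\sigma\}-\pi^\circ(y)]+O\{\vartheta(\lambda+\bar\Delta)+1/n\}.
$$

This mean lies in $[c,1-c]$, and $\vartheta\lambda\preceq r/\sigma$ by (S.5). Taking logits proves (S.7).

Different pairs use different boxes, so they remain independent. Each is discordant with probability at least $c$. By (S.6), the expected number of discordant pairs of each type in a block is at least $c\min\{(H/h)^k,(H/e)^k\varpi\}\ge cn^\epsilon$. Finally, $\partial_wG_0\in C^{s-1}$ and $W\le H$. Taylor's theorem approximates $\Lambda$ by a polynomial in $\xi$ with error $CH^{s-1}\le Cr/\sigma$.

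**Case III: $\ell_2\le\ell<\alpha_\infty$.** Here $\bar\tau=n^{o(1)}h_*^s$. So (S.1) and (S.5) give $e|\nabla_vG_0|\preceq r$, and (S.7) holds without relabelling.

Use the position $\xi=\{(v_2-v_B)/H,\ (w_1-w_2)/W\}$. Over each $e$-cube in the $v$-projection of $\mathcal C_i$, stack slots of type $i$ at spacing $3W$ throughout $|w|\le C\bar\tau$. Offset the two intervals of each slot so that $\xi\in\mathcal C_i$. By (S.1), and since $r/\sigma$ is polynomially small, some slot in each stack has $|G(x_2)|\le C\sigma$. If occupied, it is discordant with probability at least $c$. So (S.6) supplies discordant pairs of every type.

Replacing the second argument of $\partial_wG_0$ by $0$ changes $\Lambda$ by $O(\bar\tau^{\min(1,s-1)})$. This is $\preceq r/\sigma$, because $r/\sigma\ge r_1/\tau=n^{o(1)}h_*^{k/(k+2)}$ and $\min(1,s-1)\ge k/(k+2)$. A Taylor expansion in $v_2$ adds an error $CH^{s-1}$. This proves (S.3) in the last case. ∎

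### S5. Proof of Theorem 4.4

**Step 1: the two hypotheses.** Write $t=x_1-0.8$, $v=(x_2,\dots,x_d)$ and $z=x_{d+1}$. Let $\zeta$ be smooth and nondecreasing, zero on $(-\infty,0.72]$, of slope one on $[0.75,2]$, and constant beyond $3$. For $\iota\in\{0,1\}$, give the first class the score

$$
\zeta\{x_1+\iota\delta z+\psi(v)\}+\sum_{i=2}^d\zeta(x_i)-\zeta(0.8).
$$

Give the second class the score $0$. Give any further classes constant scores that lie at least one below these and at least one apart.

Suppose $\delta$ and $\|\psi\|_{C^s}$ are $o(1)$. On $\mathbb B_p$, at most one of the $d$ variable terms is nonzero. The first class thus occupies $d$ disjoint caps with nearly orthogonal normals, and Assumptions 2–4 hold for large $L$. The central subspaces for $\iota=0,1$ are at least $\delta/2$ apart. If $\ell=0$, take $\psi=0$ and $X$ uniform, which satisfies Assumption 5. The Kullback–Leibler divergence is $O(n\delta^2/\sigma^2)$, so the risk is at least $c\sigma n^{-1/2}$, as required.

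From now on $\ell>0$. For the first bound, set $(r,\eta)=(r_0,1)$. For the second we may assume $r_1\ge r_0$, and we set $(r,\eta)=(r_1,r_1/h_*^s)$. By (S.2), in both cases $1/n\le\eta\le1$ and $\eta^kr^2=r_0^2$. Fix a small $\epsilon>0$ and an integer $K\ge10/\epsilon$. Put

$$
\kappa=n^{-\epsilon},\quad h=\kappa h_*,\quad A=h^s/\log^3n,\quad \delta=\kappa^{s+k+4}r,\quad \gamma=\delta/A,\quad \tau'=\tau\log^2n .
$$

We have $h_*^s\le\tau$, with equality if $\tau>\sigma$. Hence $A\le\tau$ and $\max(\sigma,A)\ge\kappa^s\tau/\log^3n$.

Let $\chi\ge0$ be smooth and positive exactly on $(-1,1)^k$, with integer translates that sum to one. For $\mathbf j\in\mathbb Z^k$, put $\bar v=v/h-\mathbf j$. The *cell* $\mathbf j$ is $\{x\in\mathbb B_p:|\bar v|_\infty<1,\ |t|\le\tau'\}$. There are $O(h^{-k})\le n^2$ nonempty cells.

Each cell independently receives a pair $(\mathbf a,f)$ drawn from a law $\Pi_\iota$. Here $\mathbf a$ is the coefficient vector of a polynomial $Q_{\mathbf a}$ of degree less than $K$, and $f$ is a positive function equal to one off the cell. Set $\psi=A\sum_{\mathbf j}\chi(\bar v)Q_{\mathbf a_{\mathbf j}}(\bar v)$, and let the density of $X$ be proportional to $\prod_{\mathbf j}f_{\mathbf j}$. In the band $|t|\le\tau'$, the first score equals

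$$
t+\sum_{\mathbf j}\chi(\bar v)\{AQ_{\mathbf a_{\mathbf j}}(\bar v)+\iota\delta z\}. \tag{S.8}
$$

The vector $\mathbf a$ will have the density $\varphi$ of independent coordinates, each with density $\varphi_0=\mathrm{sech}(\cdot)/\pi$. Every derivative of $\varphi$ is bounded by a multiple of $\varphi$.

**Step 2: the information in one cell.** Fix a cell and the other terms of (S.8), which do not depend on $t$. For $q\le K$ points $x_1,\dots,x_q$, let $\bar L_\iota(y)$ be the probability of the binary labels $y$ under (S.8), averaged over $\mathbf a\sim\varphi$. Put $\mathcal D=\sum_y(\bar L_1-\bar L_0)^2/(\bar L_1+\bar L_0)$. This divergence is jointly convex, and is equivalent up to constants to the squared Hellinger distance.

**Lemma S2.** *For fixed $(v_i,z_i)$, the average of $\mathcal D$ over $t_1,\dots,t_q\in[-\tau',\tau']$ is at most $C\delta^2\log n/\max(\sigma,A)^2$.*

*Proof.* If $\sigma\ge A$, it suffices that the logits differ by at most $\delta/\sigma$. Otherwise $\gamma\le1$. Write each label as the sign of its score plus $\sigma$ times a logistic variable. By convexity we may condition on these variables and on all coefficients except the intercept $a_0$. The $i$th label is then $1(a_0>T_i-\iota\gamma z_i)$. When the $t_i$ are uniform, the thresholds $T_i$ are independent with densities at most $A/\tau'\le1$.

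A label pattern corresponds to an interval $(T_-,T_+)$ for $a_0$, whose ends move by at most $\gamma$ with $\iota$. Since $|(\log\varphi_0)'|\le1$, the pattern contributes $O(\gamma^2)$ if $T_+-T_->1$. It contributes nothing if $T_+-T_-<-2\gamma$. In the remaining case it contributes at most $C\gamma^2\varphi_0(T_-)/(|T_+-T_-|+\gamma)$. Summing over the possible pairs of thresholds and integrating gives $C\gamma^2\log n$. ∎

**Step 3: a design that hides the rotation.** For $q$ points with distinct $\bar v_i$, let $I$ be the coefficient vector of

$$
Q_I(\bar v)=\sum_iz_i\prod_{i'\ne i}\frac{(\bar v-\bar v_{i'})^\top(\bar v_i-\bar v_{i'})}{|\bar v_i-\bar v_{i'}|^2}.
$$

Then $Q_I(\bar v_i)=z_i$. So replacing $\mathbf a$ by $\mathbf a-\gamma I$ cancels $\delta z$ in (S.8) at these points. The next lemma makes the observed locations produce this shift. Fix $\theta_0>0$ with $(1\pm\theta_0)^{2^kK}\in[2/3,3/2]$.

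**Lemma S3.** *Suppose $\gamma\le\kappa^3\eta$. There are laws $\Pi_0,\Pi_1$, and functions $\omega_q(\bar v_1,\dots,\bar v_q)\in[0,1]$ and $M_q(x_1,\dots,x_q)\in[0,C]$ for $0\le q\le K$, with the following properties.*

*(i) $\Pi_0=\varphi\otimes\mu$ and $\Pi_0/2\le\Pi_1\le3\Pi_0/2$. Under $\mu$, $f$ is a product of $N$ functions with values in $[1-\theta_0,1+\theta_0]$, where $P(N\ge i)\le\kappa^i$.*

*(ii) The measure $\int_f\prod_{i\le q}f(x_i)\,\Pi_\iota(d\mathbf a,df)$ has density $M_q\varphi(\mathbf a)$ for $\iota=0$. For $\iota=1$ its density is*

$$
M_q\{(1-\omega_q)\varphi(\mathbf a)+\omega_q\varphi(\mathbf a+\gamma I)+O(\kappa^K)\varphi(\mathbf a)\}.
$$

*(iii) The set $\{\omega_q<1\}\subset(-1,1)^{kq}$ has volume at most $C\eta^k\log^Kn$.*

*Proof.* For a function $\mathcal K$ of $q$ points, let $\|\mathcal K\|_*$ be the infimum of $\sum_l|c_l|$ over representations $\mathcal K=\sum_lc_l\prod_i\phi_{li}(x_i)$ with complex functions $|\phi_{li}|\le1$. This norm is submultiplicative.

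*Prescribing moments.* Let $\mathcal K_1,\dots,\mathcal K_K$ be real and symmetric. We claim that there is a discrete signed measure $\nu$ on functions with values in $[1-\theta_0,1+\theta_0]$ such that

$$
\int d\nu=0,\qquad \int\prod_{i\le q}f(x_i)\,d\nu=\mathcal K_q\quad(1\le q\le K),\qquad \|\nu\|_{TV}\le C\sum_q\|\mathcal K_q\|_* .
$$

By taking real parts and polarizing, it suffices to treat one kernel $\mathcal K_q=\prod_i\phi(x_i)$, with real $|\phi|\le1$ and the other kernels zero. Take $f=y_1+y_2\phi$, with $(y_1,y_2)$ on a fixed $(K+1)\times(K+1)$ grid close to $(1,0)$. Give the grid signed weights that extract the coefficient of the monomial $y_2^q$ from any polynomial of degree at most $K$. These weights have the required moments.

*The cutoff.* Let $\Phi\ge0$ be smooth, radial and supported in $\{1/2\le|y|\le2\}$, with $\sum_{l\in\mathbb Z}\Phi(2^ly)=1$ for $y\ne0$. Only $l\ge-C$ matter for differences of points in a cell. Define

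$$
\omega_q=\sum\prod_{i<i'}\Phi\{2^{l_{ii'}}(\bar v_i-\bar v_{i'})\}.
$$

The sum is over symmetric integer arrays with $l_{ii'}\ge-C$ and $\sum_{i'\ne i}l_{ii'}\le\log_2(1/\eta)$ for every $i$. There are $n^{o(1)}$ such arrays. Where $\omega_q>0$, we have $|I|\le C/\eta$. Where $\omega_q<1$, some product $\prod_{i'\ne i}|\bar v_i-\bar v_{i'}|$ is at most $C\eta$. The power $-(k-1/\log n)$ of this product has integral $O(\log^Kn)$, so Markov's inequality gives (iii).

On a fixed large torus, the dilates by $2^l$, $l\ge-C$, of a smooth compactly supported function have Fourier coefficients with bounded absolute sum. So each factor $\Phi$ has norm $\|\cdot\|_*\le C$. On the support of $\Phi(2^ly)$, each coordinate of $y/|y|^2$ agrees with $2^l$ times such a dilate. Therefore, for multi-indices $1\le|\alpha|\le K$,

$$
\|\omega_q(\gamma I)^\alpha\|_*\le n^{o(1)}(\gamma/\eta)^{|\alpha|}\le\kappa^2 .
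$$

Let $\nu_\alpha$ have these kernels as its moments, and put $\nu_{\mathbf a}=\sum_\alpha\nu_\alpha\,\partial^\alpha\varphi(\mathbf a)/\{\alpha!\,\varphi(\mathbf a)\}$. Then $|\nu_{\mathbf a}|\le C\kappa^2\bar\nu$ for all $\mathbf a$, where $\bar\nu$ is $\sum_\alpha|\nu_\alpha|$ normalized to mass one.

*Positivity.* Let $*$ denote convolution under pointwise multiplication of functions. Define

$$
\mu=(1-\kappa)\sum_{N\ge0}\kappa^N\bar\nu^{*N},\qquad \Pi_1(d\mathbf a,df)=\varphi(\mathbf a)\,d\mathbf a\;(\mu+\mu*\nu_{\mathbf a})(df).
$$

Since $\mu*\bar\nu\le\mu/\kappa$, we have $|\mu*\nu_{\mathbf a}|\le C\kappa\mu$. This gives (i). Moments multiply under $*$. So Taylor's theorem for $\varphi$ gives (ii), with $M_q=\int\prod_if(x_i)\,d\mu\le C$. ∎

For the second bound of the theorem, $\gamma\le\kappa^3\eta$ holds and we use these laws. For the first bound, take $f\equiv1$ and $\Pi_1=\Pi_0$, so that $X$ is uniform. Then (i)–(iii) hold trivially, with $\omega_q=0$ and $\eta=1$.

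**Step 4: comparison of the mixtures.** With probability $1-o(1)$, in every cell $|\mathbf a|\le\log^2n$ and $f$ has at most $K$ factors. On this event $\|\psi\|_{C^s}=o(1)$ and $\prod f_{\mathbf j}\in[2/3,3/2]$, so the parameter belongs to the model.

Give the statistician a Poisson process of intensity $2n\prod f_{\mathbf j}/\mathrm{vol}(\mathbb B_p)$. It contains a sample of size $n$ with probability $1-o(1)$. Up to total variation $o(1)$, only the first two labels occur, and the data outside the band have a fixed law. Indeed, wherever the perturbation acts outside the band, the score has the sign of $t$ and size at least $\tau'/2$. It remains to compare the binary experiments (S.8) in the band.

Color the cells by $\mathbf j$ modulo $2$, so that cells of one color are disjoint. Switch $\iota$ from $0$ to $1$ one color at a time, in both (S.8) and the prior. At each of these $2^k$ steps, condition on the pairs $(\mathbf a,f)$ of the other colors, which have the same law before and after the switch. We may assume that they satisfy the bounds above. The cells being switched are now independent. Each has intensity $f\,d\Lambda$ for a fixed measure $d\Lambda\le Cn\,dx$, whose mass is at most $Cnh^k\tau'\le\kappa^{1/2}$.

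In one cell, the density of $q$ points with labels $y$, relative to $\Lambda^{\otimes q}/q!$, is

$$
P_\iota=\int\exp\Big(-\int f\,d\Lambda\Big)\prod_{i\le q}f(x_i)\,L_\iota(y\mid x,\mathbf a)\,d\Pi_\iota,
$$

where $L_\iota$ is the likelihood of the labels. By (i) and $\mu\{f\equiv1\}\ge1/2$, we have $P_\iota\ge c\bar L_\iota$.

Expand the exponential to order $K-q$. Its $l$th term adds $l$ unlabelled points $x'$. Apply (ii) to all $q+l$ points. The polynomial $Q_I$ interpolates the labelled points in particular, so $\int L_1\varphi(\mathbf a+\gamma I)\,d\mathbf a=\bar L_0$. Hence

$$
P_1-P_0=W_q(\bar L_1-\bar L_0)+E_q,\qquad W_q=\sum_{l=0}^{K-q}\frac{(-1)^l}{l!}\int M_{q+l}(1-\omega_{q+l})\,d\Lambda^{\otimes l}(x').
$$

The remainders $E_q$, together with the configurations of more than $K$ points, have total mass at most

$$
C\kappa^K+C\int\Big(\int f\,d\Lambda\Big)^{K+1}d\mu\le Cn^{-5}.
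$$

Considering which of the two terms of $P_1-P_0$ is larger gives

$$
\frac{(P_1-P_0)^2}{P_1+P_0}\le CW_q^2\frac{(\bar L_1-\bar L_0)^2}{\bar L_1+\bar L_0}+2|E_q| .
$$

The function $W_q$ is bounded. By (iii), $|W_q|$ is dominated by a function of $(\bar v_1,\dots,\bar v_q)$ alone whose integral is $n^{o(1)}\eta^k$. Bound $d\Lambda$ by $Cn\,dx$ on a box that contains the cell, and integrate over the $t_i$ first, using Lemma S2. The squared Hellinger distances, summed over the cells, are at most

$$
n^{o(1)}h^{-k}\eta^k\frac{\delta^2}{\max(\sigma,A)^2}+Cn^{-3}\le n^{o(1)}\kappa^{k+8}\,\frac{n\eta^kr^2}{\tau}+Cn^{-3}\longrightarrow0,
$$

because $\eta^kr^2=\tau/n$.

Thus the total variation distance between the two mixtures tends to zero, while their central subspaces are at least $\delta/2$ apart. By Le Cam's argument, the minimax risk is at least $c\delta=cn^{-(s+k+4)\epsilon}r$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
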